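# Node Clustering in Expanding Telecommunication Networks: A Superlogarithmic Gap in the Distance Limit

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Park, Lee, Park and Lee cluster a network around hubs with a set partitioning model, whose LP relaxation was almost exact on their test problems. We study the worst case of this relaxation when the network is built over several periods, every cluster must be connected in every period, and no node may change its hub. We construct networks with $q$ hubs on which the relaxation is feasible, while every clustering exceeds the distance limit by a factor $\Omega((\log q)^{3/2}/(\log\log q)^3)$. Without bounds on the cluster sizes, a factor $O(\log^2 q)$ always suffices. Over all norms in dimension $d$, the worst factor lies between $\Omega((d/\log d)^{3/2})$ and $O(d^{3/2})$. The same geometric argument gives superlogarithmic lower bounds for deterministic online clustering and for the low-diameter orderings used in distributed computing. With 2-edge-connected clusters, a simple example gives a factor $\Omega(q)$ in a single period.

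*Key Words:* Network Expansion, Clustering, Column Generation, Integrality Gap, Low-Diameter Ordering

## 1. Introduction

A two-level telecommunication network is divided into local networks, or clusters, each of which reaches the backbone through a hub. Park et al. (2000) require a cluster to be connected in a physical graph and to consist of mutually compatible nodes. One of their compatibility rules is a limit on the distance between two nodes. They solve the resulting set partitioning problem by column generation. The LP bound was exact on 22 of their 24 problems and within 0.19% on the other two.

Their cutting-planes speed up the generation of clusters but do not change the master LP. The gap of that LP therefore limits what any better cutting-planes for the subproblem can achieve. Since the LP can be feasible when no clustering exists, we measure the gap by the factor by which the distance limit must be raised before a clustering appears.

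Park et al. expect their method to be used on expanded networks. In this paper we put the expansion into the model. Nodes are installed over several periods, and a node keeps its first hub. With $q$ hubs, simple connectivity and no size bounds, we show that the worst gap lies between

$$\Omega\!\left(\frac{(\log q)^{3/2}}{(\log\log q)^{3}}\right)\quad\text{and}\quad O(\log^2 q). \tag{1.1}$$

In particular, no rounding method for this model loses only a logarithmic factor. For distances given by a norm in dimension $d$, the worst gap is $d^{3/2}$ up to a factor $O(\log^{3/2}d)$.

The closest earlier work is on connected $k$-center and $k$-diameter clustering in a single period. Drexler et al. (2022) make $q$ overlapping connected clusters disjoint at a loss of $O(\log^2q)$, or $O(d^{2+1/p})$ for the $L_p$ norm. They also show that a loss of $\Omega(\log\log q)$ can be necessary. Eube and Röglin (2025) prove $\Omega(\log^*q)$ hardness of approximation for connected $k$-center with $k=q$. The upper bound in (1.1) adapts the method of Drexler et al. The lower bound is our main result. It uses several periods and makes no claim about their single-period problem.

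A related question arises in distributed computing. Ghaffari et al. (2017) say that an ordering of the nodes of a graph has diameter $D$ if any two nodes of an increasing path are at distance at most $D$ in the graph. Every graph with $n$ nodes has an ordering of diameter $O(\log^2n)$. The best earlier lower bound we know is $\Omega(\log n/\log\log n)$, which follows from the Gallai–Roy theorem and the graphs of large girth and chromatic number of Erdős (1959). We raise it to the lower bound in (1.1), with $n$ in place of $q$.

Section 2 states the model and introduces nested systems. Section 3 proves a geometric lower bound for these systems. Section 4 describes the rounding algorithm, section 5 constructs the worst-case networks, and section 6 lists what remains open.

## 2. Formulation

Let $G=(V,E)$ be the physical graph, and let $V_0\subseteq V_1\subseteq\dots\subseteq V_T=V$ be the sets of nodes present in the successive periods. The set $V_0$ consists of the $q$ hubs. Each node has a location in a metric space, and nodes may share a location. We scale the distance limit to 1. There are no transit nodes and no bounds on cluster sizes.

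A *cluster* is a set $S\subseteq V$ with exactly one hub such that $S\cap V_t$ induces a connected subgraph for every $t$. It is *feasible* if its diameter in the metric is at most 1. Let $Q$ be the set of feasible clusters, and let $w_S$ be the traffic inside $S$. The master LP is

$$\text{(ML)}\qquad \max\sum_{S\in Q}w_Sz_S\quad\text{s.t.}\quad\sum_{S\ni v}z_S=1\ \text{ for all }v\in V,\qquad z\ge0. \tag{2.1}$$

The rows of the hubs imply $\sum_S z_S=q$. For $T=1$, this is the relaxation of Park et al. with simple connectivity and one prescribed hub per cluster.

A *clustering* is a partition of $V$ into clusters, and its *stretch* is their largest diameter. If (ML) is feasible, the least stretch of a clustering is the *gap* of the network.

Now let $X$ be a finite set with a distance. A *nested system* on $X$ with *scale* $s$ and *radius* $D$ consists of sets $K(x)\subseteq X$, one for each $x\in X$, such that

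- $x\in K(x)$, and every point of $K(x)$ is within distance $D$ of $x$;
- $K(x)\subseteq K(y)$ or $K(y)\subseteq K(x)$ whenever $x$ and $y$ are within distance $s$.

One may think of $K(x)$ as the set of hubs that serve nodes near $x$. Sections 4 and 5 translate bounds on the radius into bounds on the gap.

## 3. Analysis of Nested Systems

Throughout this section, $d$ is sufficiently large, $|\cdot|$ is the Euclidean length, and $Z$ is a standard Gaussian vector in $\mathbb R^d$. We set

$$N=d^6,\qquad m=d^{10},\qquad \lambda=\sqrt{2\ln(2N)},\qquad \eta=8\lambda .$$

We use the standard maximal inequality: if $\mathbb E e^{t\xi_j}\le e^{t^2\kappa^2/2}$ for all real $t$ and all $j\le N$, then

$$\mathbb E\max_{j\le N}|\xi_j|\le\kappa\lambda. \tag{3.1}$$

### 3.1. Choice of the Norm

We need polynomially many directions that behave like the whole sphere when tested against $N$ vectors.

**Proposition 1.** *There are unit vectors $\theta_1,\dots,\theta_m\in\mathbb R^d$ such that*

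$$\frac dm\sum_{i=1}^m\theta_i\theta_i^{\mathsf T}=I, \tag{3.2}$$

$$\frac1m\sum_{i=1}^m\max_{j\le N}|\langle\theta_i,u_j\rangle|\le\frac{2\lambda}{\sqrt d}\quad\text{for all unit vectors }u_1,\dots,u_N. \tag{3.3}$$

**Proof.** The proof is in the Appendix.

Distances are measured in the norm

$$\|x\|=\eta^{-1}\max_i|\langle\theta_i,x\rangle| .$$

Clearly $\|x\|\le|x|/\eta$. The Gaussian tail bound gives

$$\Pr(\|Z\|>1/4)\le2me^{-\eta^2/32}=2m(2N)^{-4}\le N^{-2}. \tag{3.4}$$

Let $X\subset\mathbb R^d$ be any finite set such that every $y$ with $\|y\|\le3d^3$ is within distance $1/4$ of $X$. A maximal $1/4$-separated subset of this ball has that property. By comparing volumes, it has at most $(24d^3+1)^d\le d^{4d}$ points. After adding points, we may give $X$ any prescribed size $q\ge d^{4d}$.

### 3.2. Development of the Lower Bound

We will give each set $K(x)$ a center and smooth the resulting map. The smoothed map stays close to the identity, so it cannot shrink volume everywhere. Nestedness, however, makes its Jacobian small unless the radius is large. The center is a discrete version of the Steiner point, whose movement along nested sets was exploited by Bubeck et al. (2020). The Jacobian is bounded by the following inequality.

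**Proposition 2.** *Let $a_1,\dots,a_n,b_1,\dots,b_n\in\mathbb R^d$ satisfy $\sum|a_j|\le\alpha$ and $\sum|b_j|\le\beta$. If the $n\times n$ matrix $U$ is totally unimodular, then*

$$\Big|\det\sum_{k,j}U_{kj}\,a_kb_j^{\mathsf T}\Big|\le\left(\frac{e^2\alpha\beta}{d^2}\right)^d .$$

**Proof.** Apply the Cauchy–Binet formula twice. Every minor of $U$ has absolute value at most 1. By Hadamard's inequality, the left side is therefore at most

$$\Big(\sum_{|J|=d}\prod_{k\in J}|a_k|\Big)\Big(\sum_{|J|=d}\prod_{j\in J}|b_j|\Big)\le\frac{\alpha^d}{d!}\cdot\frac{\beta^d}{d!}.$$

Finally, $d!\ge(d/e)^d$. ∎

**Proposition 3.** *The radius $D$ of every nested system on $X$ with scale 1 satisfies*

$$D+1\ge\frac{d^{3/2}}{160e^2\lambda^3}.$$

*In particular, $D=\Omega((d/\log d)^{3/2})$.*

**Proof.** We may assume $D+1\le d^2$. Put $B=d\eta(D+1)$, so that $B\ge d$.

*Step 1: centers.* For a nonempty finite set $K$, let

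$$\varphi_i(K)=\max_{w\in K}\langle\theta_i,w\rangle,\qquad \sigma(K)=\frac dm\sum_i\varphi_i(K)\,\theta_i .$$

If all of $K$ is within distance $D+1$ of a point $y$, then

$$|\varphi_i(K)-\langle\theta_i,y\rangle|\le B/d\ \text{ for all }i,\qquad |\sigma(K)-y|\le B. \tag{3.5}$$

The first inequality follows from the definition of the norm, and the second follows from the first and (3.2).

Let $\pi(y)$ be the point of $X$ nearest to $y$ in the norm $\|\cdot\|$, with ties broken by a fixed order. Define $f(y)=\sigma(K(\pi(y)))$ if $\|y\|\le3d^3$, and $f(y)=y$ otherwise. By (3.5), $|f(y)-y|\le B$ everywhere. Hence $F(x)=\mathbb Ef(x+Z)$ is smooth and $|F(x)-x|\le B$. Differentiating the Gaussian density gives the Jacobian matrix

$$F'(x)=\mathbb E\,[f(x+Z)Z^{\mathsf T}].$$

*Step 2: a point with a large Jacobian.* Let $|w|\le B$. The map $x\mapsto w+x-F(x)$ sends the Euclidean ball of radius $2B$ into itself. By Brouwer's theorem it has a fixed point, at which $F(x)=w$. Thus the image under $F$ of the ball of radius $2B$ contains the ball of radius $B$.

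The volume of this image is at most the integral of $|\det F'|$ over the larger ball. So there is a point $x$ with

$$|x|\le2B,\qquad|\det F'(x)|\ge2^{-d}. \tag{3.6}$$

We fix this point. It satisfies $\|x\|\le2B/\eta\le2d^3$.

*Step 3: the chain at $x$.* Let $\Gamma$ be the event $\|Z\|\le1/4$. On $\Gamma$ we have $\|x+Z\|\le3d^3$, and $\pi(x+Z)$ is within distance $1/2$ of $x$. Any two such points of $X$ are within distance 1. Hence the values of $K(\pi(x+Z))$ on $\Gamma$ form a finite chain under inclusion.

Every member of the chain satisfies (3.5) with $y=x$. Consequently,

$$\text{each }\varphi_i\text{ is nondecreasing along the chain, with total increase at most }2B/d. \tag{3.7}$$

Give each member the probability that $\Gamma$ occurs and $K(\pi(x+Z))$ equals that member. Scan the chain upward and divide it into runs, closing a run as soon as its probability exceeds $1/N$. This produces $r\le N$ runs. In each run, the members other than the last have total probability at most $1/N$.

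Let $\Gamma_j\subseteq\Gamma$ be the event corresponding to run $j$, and let $\sigma_j$ be the center of the last member of that run. Put

$$a_1=0,\qquad a_j=\sigma_j-\sigma_{j-1}\ \ (j\ge2),\qquad b_j=\mathbb E[Z\mathbf 1_{\Gamma_j}].$$

Define the random vector $\varepsilon$ to be $f(x+Z)-\sigma_j$ on $\Gamma_j$, and $f(x+Z)-\sigma_1$ outside $\Gamma$. Since $\mathbb EZ=0$,

$$F'(x)=\mathbb E[(f(x+Z)-\sigma_1)Z^{\mathsf T}]=\sum_{1\le k\le j\le r}a_kb_j^{\mathsf T}+\mathbb E[\varepsilon Z^{\mathsf T}]. \tag{3.8}$$

*Step 4: the main term.* Choose unit vectors $u_j$ with $\langle a_j,u_j\rangle=|a_j|$. Let $\Delta_{ij}\ge0$ be the increase of $\varphi_i$ from the last member of run $j-1$ to the last member of run $j$. By (3.7) and (3.3),

$$\sum_j|a_j|=\frac dm\sum_i\sum_{j\ge2}\Delta_{ij}\langle\theta_i,u_j\rangle\le\frac{2B}m\sum_i\max_j|\langle\theta_i,u_j\rangle|\le\frac{4\lambda B}{\sqrt d}.$$

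Similarly, choose unit vectors $v_j$ with $\langle b_j,v_j\rangle=|b_j|$. The events $\Gamma_j$ are disjoint, so (3.1) gives

$$\sum_j|b_j|\le\mathbb E\max_j|\langle Z,v_j\rangle|\le\lambda .$$

*Step 5: the error term.* Let $\delta_j$ be the increase of $\frac dm\sum_i\varphi_i$ from the first to the last member of run $j$. By (3.7), $\sum_j\delta_j\le2B$. On $\Gamma_j$ we have $|\varepsilon|\le\delta_j$, and the part of $\Gamma_j$ where $\varepsilon\ne0$ has probability at most $1/N$. Hence

$$\mathbb E[|\varepsilon|^2\mathbf 1_\Gamma]\le4B^2/N .$$

Outside $\Gamma$ we have $|\varepsilon|\le2B+|Z|$, so $|\varepsilon|^2\le8B^2+2|Z|^2$. Using (3.4), the Cauchy–Schwarz inequality and $\mathbb E|Z|^4\le4d^2$, we get

$$\mathbb E[|\varepsilon|^2\mathbf 1_{\Gamma^c}]\le8B^2/N^2+4d/N\le5B^2/N .$$

Thus $\mathbb E|\varepsilon|^2\le9B^2/N$. Each column $c_l=\mathbb E[\varepsilon Z_l]$ of the error matrix therefore has length at most $3B/d^3$.

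*Step 6: the determinant.* Write the error matrix as $\sum_{l=1}^d(d\,c_l)(e_l/d)^{\mathsf T}$, where the $e_l$ are the coordinate vectors. Append the vectors $d\,c_l$ to the $a_j$, and the vectors $e_l/d$ to the $b_j$.

Now (3.8) has the form required in Proposition 2, where $U$ is the direct sum of a triangular matrix of ones and an identity matrix. The ones in each row of $U$ are consecutive, so $U$ is totally unimodular. We may take

$$\alpha=\frac{4\lambda B}{\sqrt d}+\frac{3B}d\le\frac{5\lambda B}{\sqrt d},\qquad\beta=\lambda+1\le2\lambda .$$

Proposition 2 and (3.6) give $1/2\le10e^2\lambda^2B/d^{5/2}$. Substituting $B=8\lambda d(D+1)$ completes the proof. ∎

For a given large $q$, let $d$ be the largest integer with $d^{4d}\le q$. Then $d=\Theta(\log q/\log\log q)$, and so

$$(d/\log d)^{3/2}=\Theta(\gamma(q)),\qquad\text{where }\ \gamma(q)=\frac{(\log q)^{3/2}}{(\log\log q)^3}. \tag{3.9}$$

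**Proposition 4.** *For every large $n$, there is a graph with $n$ nodes in which every ordering has diameter $\Omega(\gamma(n))$.*

**Proof.** Take $|X|=n$, with $d$ chosen as in (3.9), and join two points if they are within distance 1. Given an ordering, let $K(x)$ be the set of starting points of increasing paths that end at $x$, including $x$ itself. If $x$ precedes its neighbor $y$, then $K(x)\subseteq K(y)$. So $K$ is a nested system with scale 1. Graph distances are at least norm distances, and Proposition 3 applies. ∎

## 4. Overview of the Rounding Algorithm

In this section we give the upper bounds. Suppose that the hubs have a nested system $K$ with scale 2 and radius $D$. Sort the hubs by nondecreasing $|K(h)|$. If $g$ precedes $h$ and they are within distance 2, then $K(g)\subseteq K(h)$.

Each hub $h$ starts with its own cluster and with a *region* $R_h=\{h\}$. In period $t$, the algorithm does the following.

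1. For each hub $h$, repeatedly add to $R_h$ any node of $V_t\setminus V_{t-1}$ that is adjacent to $R_h$ and within distance 1 of $h$.
2. Take the hubs in the sorted order. For hub $h$, while some unassigned node of $R_h$ has an assigned neighbor in $R_h$, put the node in that neighbor's cluster.

**Proposition 5.** *If (ML) is feasible, the algorithm produces a clustering with stretch at most $2D+2$. It uses no information about future periods.*

**Proof.** By induction on $t$, after step 1 the region $R_h$ contains $S\cap V_t$ for every feasible cluster $S$ with hub $h$. Since (ML) is feasible, the regions cover $V_t$. Each region is connected and contains its hub, so it is completely assigned at the end of its turn. The clusters are connected in every period by construction.

Let $c(v)$ be the hub of the cluster of $v$, and let $g(v)$ be the first hub whose region contains $v$. We claim that $c(v)\in K(g(v))$. This holds for a hub, which lies only in its own region.

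Suppose that $v$ joins the cluster of $u$ during the turn of $h$. Then $g(v)=h$, and $g(u)$ equals or precedes $h$. Both hubs are within distance 1 of $u$. Hence $c(v)=c(u)\in K(g(u))\subseteq K(h)$, which proves the claim. Every node is thus within distance $D+1$ of its hub. ∎

**Proposition 6.** *Any $q$ hubs have a nested system with scale 2 and radius $O(\log^2q)$. If the distance is a norm on $\mathbb R^d$, they also have one with radius $O(d^{3/2})$.*

**Proof.** The first part is the argument of Ghaffari et al. (2017). Join hubs that are within distance 2. Every graph with $q$ nodes has a coloring with $O(\log q)$ colors whose monochromatic components have diameter $O(\log q)$, see Linial and Saks (1993). Order the hubs by color and define $K$ as in Proposition 4. An increasing path meets at most one component of each color, which gives the bound.

For the second part, we first approximate the norm as in Barvinok (2014). By John's theorem, in suitable coordinates $\|x\|\le|x|$, and $\sum c_iv_iv_i^{\mathsf T}=I$ for some $c_i>0$ and Euclidean unit vectors $v_i$ with $|\langle v_i,x\rangle|\le\|x\|$. By Batson et al. (2012), such a sum can be reweighted with $p\le4d$ positive weights, the others being zero, so that its eigenvalues lie in $[1,9]$. The new weights total at most $9d$. Therefore

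$$\max_{i\le p}|\langle v_i,x\rangle|\le\|x\|\le3\sqrt d\,\max_{i\le p}|\langle v_i,x\rangle|. \tag{4.1}$$

We now use the familiar covering of space by thickened faces of a cubic grid. Let $L=10p+10$, and let $\tau_i(x)$ be the distance from $\langle v_i,x\rangle$ to $L\mathbb Z$. Choose $j\in\{0,\dots,p\}$ such that no $\tau_i(x)$ lies in $(5j,5j+5]$, and put $A(x)=\{i:\tau_i(x)\le5j\}$.

Define a box $\Phi(x)\subset\mathbb R^p$. If $i\in A(x)$, its $i$th factor is the single multiple of $L$ nearest to $\langle v_i,x\rangle$. Otherwise, it is the closed interval between consecutive multiples of $L$ that contains $\langle v_i,x\rangle$.

Let $\|x-y\|\le2$. If $i\in A(x)\setminus A(y)$ and $k\in A(y)\setminus A(x)$, then $\tau_k-\tau_i$ exceeds 5 at $x$ and is below $-5$ at $y$. This is impossible, since it changes by at most 4. So we may assume $A(y)\subseteq A(x)$, and there are three cases.

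- If $i\in A(y)$, the two nearest multiples differ by at most $10p+2<L$, so they are equal.
- If $i\notin A(x)$, then $\tau_i(x)>5$, so the two intervals are equal.
- Otherwise, $\langle v_i,y\rangle$ is within $5p+2<L$ of the multiple chosen for $x$, which is thus an end of the interval for $y$.

Hence $\Phi(x)\subseteq\Phi(y)$, and the sets $K(x)=\{w\in V_0:\Phi(w)\subseteq\Phi(x)\}$ form a nested system. For $w\in K(x)$ we have $|\langle v_i,w-x\rangle|\le L+10p$ for all $i$. By (4.1), the radius is $O(d^{3/2})$. ∎

## 5. Worst-Case Results

### 5.1. The Gap of the Master Problem

We use a version of the classical example in which two commodities can cross fractionally but not integrally. A *crossing* for the node pairs $(u,u')$ and $(v,v')$ is a cycle on four new *inner* nodes $1,2,3,4$. Node $u$ is joined to $1,2$; node $v$ to $2,3$; node $u'$ to $3,4$; and node $v'$ to $4,1$.

The two *routes* of $(u,u')$ are $\{2,3\}$ and $\{1,4\}$. Those of $(v,v')$ are $\{1,2\}$ and $\{3,4\}$. A path that joins one of the pairs through inner nodes contains a route of that pair. Routes of different pairs always meet. Thus

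$$\text{the two pairs cannot be joined by disjoint paths through the inner nodes.} \tag{5.1}$$

**Proposition 7.** *For every large $d$ and every $q\ge d^{4d}$, there is a multi-period network with $q$ hubs in a $d$-dimensional normed space such that (ML) has a half-integral feasible solution, while every clustering has stretch $\Omega((d/\log d)^{3/2})$. In particular, for every large $q$ there is such a network with gap $\Omega(\gamma(q))$.*

**Proof.** Take $X$ from section 3.1 with $|X|=q$, and place a hub at each of its points. We call certain nodes *ports*. Initially the ports are the hubs.

In each period $t=1,\dots,q^2$, consider every pair of ports $u,v\in V_{t-1}$ at distinct locations $x,y$ with $\|x-y\|\le1$. Add a new port $u'$ at $x$, a new port $v'$ at $y$, and a crossing for $(u,u')$ and $(v,v')$. Place its inner nodes at $(x+y)/2$.

For $x\in X$ and $k\in\{1,2\}$, let $S_{x,k}$ consist of all ports at $x$ together with the $k$th route of every pair at $x$. By induction, this set is connected in every period. It contains one hub and lies within distance $1/2$ of $x$, so it is a feasible cluster. Every node lies in exactly two of these sets. Giving each set the value $1/2$ therefore satisfies (2.1).

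Now take any clustering. Let $K_t(x)$ be the set of hubs whose clusters contain a port of $V_t$ located at $x$. These sets grow with $t$, and their total size lies between $q$ and $q^2$. So there is a period $t$ with $K_{t-1}(x)=K_t(x)$ for all $x$. Call this common set $K(x)$. It contains $x$, and the distance from $x$ to any of its points is at most the stretch.

Suppose that $\|x-y\|\le1$, $g\in K(x)\setminus K(y)$ and $h\in K(y)\setminus K(x)$. Then $V_{t-1}$ contains a port $u$ at $x$ in the cluster of $g$, and a port $v$ at $y$ in the cluster of $h$.

In period $t$, the six nodes added for $u,v$ are attached to the rest of the network only through $u$ and $v$. Each of them therefore belongs to the cluster of $g$ or of $h$. Since $h\notin K_t(x)$, the port $u'$ belongs to $g$. Likewise $v'$ belongs to $h$. Connectivity in period $t$ now contradicts (5.1).

Hence $K$ is a nested system with scale 1, and Proposition 3 and (3.9) give the result. ∎

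Park et al. measure distance by shortest paths in the physical graph. The bound $\Omega(\gamma(q))$ also holds for shortest paths in the final network. Give each edge the norm distance between its ends as its length. In one extra period, join each non-hub port to the hub at its location through a new node at that location, and put this node in both columns of that hub. Each column is then within path distance $1/2$ of its hub, and path distances are at least norm distances.

### 5.2. Online Clustering

The number of nodes in Proposition 7 is doubly exponential in a power of $q$. If the planner cannot see the future, a small network suffices, and it even has a clustering that meets the distance limit.

**Proposition 8.** *Let $q$ be large, and let a deterministic algorithm assign each node when it arrives. There is a network with $q$ hubs and at most $q^2$ nodes that has a clustering with stretch at most 1, but on which the algorithm has stretch $\Omega(\gamma(q))$.*

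**Proof.** Place the hubs at $X$, with $d$ chosen as in (3.9). We give each node an *owner* in $X$, and each hub owns itself. Let $K(x)$ be the set of hubs to which the algorithm has assigned nodes owned by $x$.

Suppose that $\|x-y\|\le1$, $g\in K(x)\setminus K(y)$ and $h\in K(y)\setminus K(x)$. Take a node $u$ owned by $x$ and assigned to $g$, and a node $v$ owned by $y$ and assigned to $h$. In a new period, add one node at $(x+y)/2$, adjacent only to $u$ and $v$. The algorithm must assign it to $g$ or $h$. In the first case let $y$ own it, and in the second case let $x$ own it.

One of the sets $K$ grows at each step. After at most $q^2-q$ steps, $K$ is therefore a nested system with scale 1. Its radius exceeds the algorithm's stretch by at most $1/2$, so Proposition 3 applies.

Every non-hub node is within distance $1/2$ of its owner and is adjacent to an earlier node with the same owner. The owners thus define a clustering with stretch at most 1. ∎

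### 5.3. Survivable Clusters

Under 2-edge-connectivity, the gap can be linear even in the original single-period model.

**Proposition 9.** *Consider the model of Park et al. with the double hub and 2-edge-connectivity constraints, no size bounds, and shortest path distances with unit edge lengths. For every $q\ge2$, there is a network whose LP relaxation is feasible with $q$ clusters and distance limit 5, while every clustering needs a limit of at least $4(q-1)$.*

**Proof.** For $j=1,\dots,q$, take two paths $u_jh_jv_j$ and $u_j'h_j'v_j'$, with hub pair $(h_j,h_j')$. Add the edges $u_1u_1'$ and $v_qv_q'$. For each $j<q$, add a crossing for $(v_j,v_j')$ and $(u_{j+1},u_{j+1}')$.

The two paths with index $j$ close into a ring through the first routes of their pairs, and into another ring through the second routes. For $j=1$ and $j=q$, an added edge closes one side. Each ring has at most ten nodes. Giving every ring the value $1/2$ satisfies the LP with limit 5.

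In any clustering, the cluster $S_j$ of $h_j$ contains a cycle through $h_j$. The pair $\{h_j,h_j'\}$ separates the two neighbors of $h_j$. So the cycle consists of both paths with index $j$, a $u_j$–$u_j'$ path on the left, and a $v_j$–$v_j'$ path on the right.

If $S_j\ne S_{j+1}$, the right path of $S_j$ avoids $u_{j+1},u_{j+1}'$, and the left path of $S_{j+1}$ avoids $v_j,v_j'$. These two paths contradict (5.1). Hence $h_1$ and $h_q$ lie in the same cluster, and their distance is at least $4(q-1)$. ∎

## 6. Concluding Remarks

For expanding networks with simple connectivity and no size bounds, Propositions 5–7 show that the worst gap of the master LP is superlogarithmic but polylogarithmic in the number of hubs. Over all norms in dimension $d$, they determine the exponent of $d$ to be $3/2$. In particular, the gap is bounded by a constant for straight-line distances in the plane.

Two questions remain. For general metrics, we do not know the correct exponent of $\log q$ between $3/2$ and $2$, and the same interval remains for low-diameter orderings. We also do not know whether a superlogarithmic gap can occur in a single period under simple connectivity.

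## Appendix: Proof of Proposition 1

Take the union of $d^9$ independent, uniformly random orthonormal bases. Then (3.2) always holds.

Let $\theta$ be uniform on the sphere, and let $u$ be a unit vector. The odd moments of $\langle\theta,u\rangle$ vanish, and

$$\mathbb E\langle\theta,u\rangle^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\frac{(2k-1)!!}{d^k}.$$

So (3.1) applies with $\kappa=1/\sqrt d$.

Fix $u_1,\dots,u_N$. The average of $\max_j|\langle\theta,u_j\rangle|$ over one random basis lies in $[0,1]$ and has mean at most $\lambda/\sqrt d$. By Hoeffding's inequality, the left side of (3.3) exceeds $(\lambda+1)/\sqrt d$ with probability at most $\exp(-2d^8)$.

The sphere has a $(1/\sqrt d)$-net with at most $(3\sqrt d)^d$ points. There are at most $\exp(d^7\ln(3\sqrt d))$ sequences of $N$ net points. Hence, with positive probability, the bound $(\lambda+1)/\sqrt d$ holds for all of them. Replacing arbitrary unit vectors by nearest net points changes the left side of (3.3) by at most $1/\sqrt d$. Since $\lambda+2\le2\lambda$, (3.3) follows. ∎
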